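# One Inequality Used Twice: A Short Proof of the Structure-Specific Regret Bound for GraphDR-LinUCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Mondal, Shihab and Sharma bound the regret of LinUCB on graph-projected features through two realized quantities, the residual leverage and the candidate residual width. Their argument follows the standard LinUCB analysis, which needs a self-normalized concentration inequality and a separately proved elliptical potential lemma. We give a self-contained proof in which one inequality does both jobs. With the reward noise as input, it gives the confidence bound. With a fair coin as input, it bounds the sum of the confidence widths. No determinant, eigenvalue or rank-one update formula is needed. The theorem is recovered with its original assumptions and constants, simultaneously for all horizons.

## 1 Introduction

When the arms of a contextual bandit are the nodes of a graph, exploration can be confined to a few low-frequency Laplacian coordinates. The discarded coordinates leave a residual in the reward. The main result of Mondal, Shihab and Sharma [1, Theorem 5] measures its cost along the path actually played:

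$$
\mathrm{Reg}(T)\le 2\beta^0_{T+1}A_T+2B_TA_T+\mathsf{CRW}_T
\qquad\text{whenever } B_T\ge\mathsf{SRL}_T .
$$

The residual itself is handled by a triangle inequality. The work lies in showing that the noise stays inside a confidence ellipsoid and that the widths of the played arms have a small sum. The first fact is quoted in [1]. The simplest complete treatment we know [2, 3] proves the two facts by different methods. It evaluates a Gaussian mixture as a determinant for the first and tracks rank-one changes of that determinant for the second. It then bounds the determinant through its eigenvalues.

The second method can be dropped. The one-step inequality behind the Gaussian mixture holds from every starting point and for every sub-Gaussian noise. Started at the origin, with a fair coin as the noise, it is already the one-step bound on the widths. The determinant is then no longer needed to connect the two facts, so the mixture need not be evaluated.

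**Contributions.**

- **One inequality for both estimates.** The elliptical potential bound becomes a special case of the inequality that gives concentration.
- **A complete proof at full strength.** We recover [1, Theorem 5] for adaptive arm sets and general sub-Gaussian noise. We assume no lemma of [1] and no self-normalized inequality.
- **The other regimes.** The exact-subspace, robust and estimated-residual theorems of [1] follow from one corollary.

## 2 Related Work

**Linear bandits.** The optimism argument in Step 3 of our proof is the usual one [2, 4, 5]. Its combination with residual leverage and candidate width is from [1].

**Self-normalized concentration.** The integral we use and its supermartingale property are the method of mixtures [6, 7], applied to bandits by Abbasi-Yadkori, Pál and Szepesvári [2]. Step 1 is their argument with the integral left unevaluated. Ziemann [8] and Chugg and Ramdas [9] give variational proofs. The change of Gaussian measure in Lemma 1(b) is an elementary device of that kind.

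**Elliptical potentials.** The bound on the widths is classical and is normally proved with determinants [2, 5, 10]. Its log-determinant can also be read as the information gained under Gaussian noise [11]. Carpentier, Vernade and Abbasi-Yadkori [12] avoid determinants by following individual eigenvalues, using the inequalities of Weyl and von Neumann. The comparison $V_{t+1}\preceq2V_t$ that we use appears in their Lemma 1.

**Martingales and deterministic inequalities.** Links between martingale bounds and pathwise regret bounds are well established [13, 14]. In particular, Foster, Rakhlin and Sridharan [13] prove a one-step inequality for a related potential from a log-determinant estimate. We use such an implication in the opposite direction. Janz [15, Remark 3.2] tests a scalar potential on one symmetric two-point increment to show that its log-determinant coefficient is sharp. This is the closest precedent we know for our use of a coin. We have not seen it used to remove the separate potential argument from the LinUCB analysis.

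## 3 Setup and Algorithm

**Projection.** Fix $\widehat E_k\in\mathbb R^{d\times k}$ with orthonormal columns. In [1] these are the bottom $k$ eigenvectors of an observed Laplacian, but the main theorem does not depend on this. For the unknown parameter $\theta^\star\in\mathbb R^d$ and an arm feature $x_{t,a}\in\mathbb R^d$, put

$$
\alpha=\widehat E_k^\top\theta^\star,\qquad
r_{\perp,k}=\theta^\star-\widehat E_k\alpha,\qquad
z_{t,a}=\widehat E_k^\top x_{t,a},\qquad
\xi_t(a)=x_{t,a}^\top r_{\perp,k}.
$$

The mean reward of arm $a$ is then

$$
\mu_t(a)=x_{t,a}^\top\theta^\star=z_{t,a}^\top\alpha+\xi_t(a).
$$

**Bandit interaction.** In round $t$ the learner picks $a_t$ from a finite set $\mathcal A_t$ and sees $y_t=\mu_t(a_t)+\eta_t$. Write $z_t=z_{t,a_t}$ and

$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu_t(a)-\mu_t(a_t)\Big).
$$

Let $\mathcal F_t$ be the history just before $y_t$ is revealed. It contains the current arm set, its features and the choice $a_t$, all of which may depend on earlier rounds.

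**Algorithm.** Given $\lambda>0$ and radii $\beta_t$, GraphDR-LinUCB forms

$$
V_t=\lambda I_k+\sum_{s<t}z_sz_s^\top,\qquad
\widehat\alpha_t=V_t^{-1}\sum_{s<t}z_sy_s,
$$

and plays an arm maximizing

$$
U_t(a)=z_{t,a}^\top\widehat\alpha_t+\beta_t\|z_{t,a}\|_{V_t^{-1}}.
$$

Here $\|u\|_V^2=u^\top Vu$. By Cauchy–Schwarz, $\|z\|_{V^{-1}}=\max_{u\ne0}u^\top z/\|u\|_V$, so this norm decreases as $V$ increases.

**Assumption 1 (Bandit regularity).** Every projected feature satisfies $\|z_{t,a}\|_2\le L_x$, and $\lambda\ge L_x^2$. For every $t$ and every real $s$,

$$
\mathbb E[e^{s\eta_t}\mid\mathcal F_t]\le e^{s^2R^2/2}.
$$

Fix $\delta\in(0,1)$ and set

$$
\ell_t=k\log\Big(1+\frac{(t-1)L_x^2}{\lambda k}\Big),\qquad
A_T=\sqrt{2T\ell_{T+1}},
$$

$$
\beta_t^0=R\sqrt{\ell_t+2\log\tfrac1\delta}+\sqrt\lambda\,\|\alpha\|_2 .
$$

## 4 Theory

We state one lemma, the main theorem and its consequences. Table 1 compares the argument with the standard one. Appendix A contains the proofs.

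| Task | Standard proof [1–3] | This proof |
|---|---|---|
| Control the noise | Mixture supermartingale, evaluated as a determinant | Lemma 1(c) with the reward noise |
| Control the widths | Separate argument by the matrix determinant lemma | Lemma 1(c) again, with a coin |
| Obtain $\ell_t$ | Diagonalization and AM–GM | Rescaling and $e^y\ge1+y$ |
| Obtain the factor 2 in $A_T$ | $y\le2\log(1+y)$ on $[0,1]$ | $V_{t+1}\preceq2V_t$ |

*Table 1: Ingredients of the two proofs. Both end with the same optimism step.*

### 4.1 The one-step inequality

For $x\in\mathbb R^k$ define

$$
Z_t(x)=\Big(\frac{\lambda}{2\pi}\Big)^{k/2}\int_{\mathbb R^k}\exp\Big(u^\top x-\tfrac12u^\top V_tu\Big)\,du .
$$

This is positive and finite because $V_t\succeq\lambda I_k$. The normalization makes $Z_1(0)=1$.

**Lemma 1 (Shift, scale, step).** *Fix any vectors $z_1,z_2,\ldots$ of norm at most $L_x$. For every $t\ge1$ and $x\in\mathbb R^k$:*

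*(a)* $\;Z_t(x)=Z_t(0)\exp\big(\tfrac12\|x\|_{V_t^{-1}}^2\big)$.

*(b)* $\;Z_t(0)\ge e^{-\ell_t/2}$.

*(c) If a random variable $\varepsilon$ satisfies $\mathbb Ee^{s\varepsilon}\le e^{s^2/2}$ for all real $s$, then*

$$
\mathbb E\,Z_{t+1}(x+\varepsilon z_t)\le Z_t(x).
$$

Part (c) is the inequality used twice. For the reward noise it gives a supermartingale. For $x=0$ and $\varepsilon=\pm1$, the expectation disappears because $Z_{t+1}$ is even, leaving the deterministic inequality $Z_{t+1}(z_t)\le Z_t(0)$.

### 4.2 Main result: the residual regret bound

**Definition 1 (Residual quantities [1]).** Let

$$
\rho_t=\Big\|\sum_{s<t}z_s\xi_s(a_s)\Big\|_{V_t^{-1}}.
$$

The residual leverage and the candidate residual width are

$$
\mathsf{SRL}_T=\max_{1\le t\le T+1}\rho_t,\qquad
\mathsf{CRW}_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\xi_t(a)-\min_{a\in\mathcal A_t}\xi_t(a)\Big).
$$

**Theorem 2 (Structure-specific bound).** *Under Assumption 1 there is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds for every $T\ge1$. If $\beta_t\ge\beta_t^0+\rho_t$ for all $t\le T$, then*

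$$
\mathrm{Reg}(T)\le2\Big(\max_{t\le T}\beta_t\Big)A_T+\mathsf{CRW}_T. \tag{1}
$$

*In particular, if $\beta_t=\beta_t^0+B_T$ with $B_T\ge\mathsf{SRL}_T$, then*

$$
\mathrm{Reg}(T)\le2\beta_{T+1}^0A_T+2B_TA_T+\mathsf{CRW}_T. \tag{2}
$$

Inequality (2), including the oracle case $B_T=\mathsf{SRL}_T$, is Theorem 5 of [1].

That oracle choice is implicit, since the trajectory depends on $B_T$. The form (1) also covers the explicit oracle $\beta_t=\beta_t^0+\rho_t$, which depends only on $\theta^\star$ and the past. It attains the bound $2\beta^0_{T+1}A_T+2\,\mathsf{SRL}_TA_T+\mathsf{CRW}_T$ at every horizon.

### 4.3 Exact, robust and estimated-residual bounds

Let $S\ge\|\alpha\|_2$, and let $\bar\beta_t$ be $\beta_t^0$ with $S$ in place of $\|\alpha\|_2$. Given a vector $\widehat r$ fixed before the run, define $\widehat\xi_t$, $\widehat\rho_t$ and $\widehat{\mathsf{CRW}}_T$ with $\widehat r$ in place of $r_{\perp,k}$.

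**Corollary 3 (Approximately known residual).** *Suppose Assumption 1 holds and $|\xi_t(a)-\widehat\xi_t(a)|\le\nu$ for all $t,a$. On $\mathcal E$, for every $T$ and $\widehat B$ such that*

$$
\bar\beta_t+\widehat\rho_t+\nu A_{t-1}\le\beta_t\le\bar\beta_{T+1}+\widehat B+\nu A_T\qquad(t\le T),
$$

*we have*

$$
\mathrm{Reg}(T)\le2\big(\bar\beta_{T+1}+\widehat B+\nu A_T\big)A_T+\widehat{\mathsf{CRW}}_T+2\nu T .
$$

Three choices give the other theorems of [1]. The last two assume $\|x_{t,a}\|_2\le L_x$, as in [1].

- **Exact subspace [1, Theorem 1].** Take $\widehat r=0$ and $\widehat B=\nu=0$.
- **Pilot estimate [1, Theorem 7].** If $\|\widehat r-r_{\perp,k}\|_2\le e_r$, take $\nu=L_xe_r$ and $\widehat B\ge\max_{t\le T+1}\widehat\rho_t$.
- **Noisy graph [1, Theorem 4].** Take $\widehat r=0$, $\widehat B=0$, $S=S_k+\zeta_k$ and $\nu=L_x(\zeta_k+4S_k\varepsilon_L/\Delta_k)$, as justified by the next lemma.

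The lemma is a case of the Davis–Kahan theorem [16]. It plays no part in Theorem 2.

**Lemma 4 (Residual of a noisy eigenspace).** *Let $L\succeq0$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$, gap $\Delta_k=\lambda_{k+1}-\lambda_k>0$, and bottom-$k$ orthonormal eigenbasis $E_k$. Let $\widehat E_k$ be such a basis for a symmetric $\widehat L$ with $\|\widehat L-L\|_2\le\varepsilon_L\le\Delta_k/4$. If $\|E_k^\top\theta^\star\|_2\le S_k$ and $\|\theta^\star-E_kE_k^\top\theta^\star\|_2\le\zeta_k$, then*

$$
\|r_{\perp,k}\|_2\le\zeta_k+4S_k\varepsilon_L/\Delta_k .
$$

## 5 Conclusion

The structure-specific regret bound follows from optimism and one inequality for a Gaussian integral. That inequality controls both the estimation error and the total width of the played arms. With the residual set to zero, the same proof gives the usual LinUCB guarantee.

## References

1. J. J. Mondal, I. F. Shihab and A. Sharma. Graph dimensionality reduction for contextual bandits: structure-specific regret bounds under approximate smoothness and noisy eigenspaces. arXiv:2606.27917, 2026.
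2. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
3. T. Lattimore and C. Szepesvári. *Bandit Algorithms*, Chapters 19–20. Cambridge University Press, 2020.
4. P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3, 2002.
5. V. Dani, T. P. Hayes and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
6. H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41, 1970.
7. V. H. de la Peña, M. J. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32, 2004.
8. I. Ziemann. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949.
9. B. Chugg and A. Ramdas. A variational approach to dimension-free self-normalized concentration. arXiv:2508.06483, 2025.
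10. E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.
11. N. Srinivas, A. Krause, S. M. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
12. A. Carpentier, C. Vernade and Y. Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.
13. D. J. Foster, A. Rakhlin and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. arXiv:1803.07617, 2018.
14. F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
15. D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.
16. C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.

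## Appendix A: Proofs

The first two proofs are the entire argument for the main theorem.

### Proof of Lemma 1

*Sketch.* Translate the variable for (a), rescale it for (b), and exchange expectation with integration for (c).

(a) Substitute $u=w+V_t^{-1}x$. The exponent becomes $\tfrac12\|x\|_{V_t^{-1}}^2-\tfrac12w^\top V_tw$.

(b) Put $v=\lambda+(t-1)L_x^2/k$, so that $\operatorname{tr}V_t\le kv$ and $(\lambda/v)^{k/2}=e^{-\ell_t/2}$. Substituting $u=g/\sqrt v$ gives

$$
Z_t(0)=e^{-\ell_t/2}\;\mathbb E_{g\sim N(0,I_k)}\exp\Big(\tfrac12g^\top(I_k-V_t/v)\,g\Big).
$$

The exponent has mean $\tfrac12(k-\operatorname{tr}V_t/v)\ge0$. Since $e^y\ge1+y$, the expectation is at least $1$.

(c) The integrand of $Z_{t+1}(x+\varepsilon z_t)$ is that of $Z_t(x)$ multiplied by $e^{s\varepsilon-s^2/2}$, where $s=u^\top z_t$. This factor has mean at most $1$ for each $u$. Tonelli's theorem gives the claim. ∎

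### Proof of Theorem 2

*Sketch.* Apply Lemma 1(c) to the noise and then to a coin. Optimism combines the two results.

**Step 1: the noise.** Let $\varepsilon_t=\eta_t/R$ and $N_t=\sum_{s<t}\varepsilon_sz_s$. (If $R=0$, the noise vanishes almost surely and we take $\varepsilon_t=0$.) The quantities $N_t$, $V_t$ and $z_t$ are $\mathcal F_t$-measurable. Applying (c) conditionally on $\mathcal F_t$ therefore shows that $M_t=Z_t(N_t)$ is a nonnegative supermartingale with $M_1=1$.

Let $\tau$ be the first time that $M_t\ge1/\delta$. For every $n$,

$$
\mathbb P(\tau\le n)\le\delta\,\mathbb EM_{\tau\wedge n}\le\delta,
$$

which is Ville's inequality. Hence $\mathcal E=\{\tau=\infty\}$ has probability at least $1-\delta$. On $\mathcal E$, parts (a) and (b) give, for all $t$,

$$
\|N_t\|_{V_t^{-1}}^2=2\log\frac{M_t}{Z_t(0)}\le\ell_t+2\log\tfrac1\delta. \tag{3}
$$

**Step 2: a coin.** Fix any trajectory. Apply (c) with $x=0$ and a fair sign $\varepsilon$, which is allowed because $\cosh s\le e^{s^2/2}$. By (a), both signs give the same value, so

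$$
Z_{t+1}(0)\exp\Big(\tfrac12\|z_t\|_{V_{t+1}^{-1}}^2\Big)\le Z_t(0).
$$

Take logarithms, telescope from $Z_1(0)=1$, and use (b):

$$
\sum_{t=1}^T\|z_t\|_{V_{t+1}^{-1}}^2\le-2\log Z_{T+1}(0)\le\ell_{T+1}.
$$

Since $z_tz_t^\top\preceq\lambda I_k\preceq V_t$, we have $V_{t+1}\preceq2V_t$, and so $\|z_t\|_{V_t^{-1}}^2\le2\|z_t\|_{V_{t+1}^{-1}}^2$. By Cauchy–Schwarz,

$$
\sum_{t=1}^T\|z_t\|_{V_t^{-1}}\le\sqrt{2T\ell_{T+1}}=A_T. \tag{4}
$$

**Step 3: optimism.** Work on $\mathcal E$ and let $t\le T$. The definition of $\widehat\alpha_t$ gives

$$
V_t(\widehat\alpha_t-\alpha)=RN_t-\lambda\alpha+\sum_{s<t}z_s\xi_s(a_s).
$$

Take $V_t^{-1}$-norms. By (3) and $\|\lambda\alpha\|_{V_t^{-1}}\le\sqrt\lambda\,\|\alpha\|_2$,

$$
\|\widehat\alpha_t-\alpha\|_{V_t}\le\beta_t^0+\rho_t\le\beta_t .
$$

Cauchy–Schwarz and the choice of $a_t$ now give, for every $a\in\mathcal A_t$,

$$
z_{t,a}^\top\alpha\le U_t(a)\le U_t(a_t)\le z_t^\top\alpha+2\beta_t\|z_t\|_{V_t^{-1}}.
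$$

Adding the residuals,

$$
\mu_t(a)-\mu_t(a_t)\le2\beta_t\|z_t\|_{V_t^{-1}}+\xi_t(a)-\xi_t(a_t).
$$

Maximize over $a$, sum over $t$, and apply (4). This proves (1).

Finally, suppose $\beta_t=\beta_t^0+B_T$ with $B_T\ge\mathsf{SRL}_T$. Then $\beta_t^0+\rho_t\le\beta_t\le\beta_{T+1}^0+B_T$ for all $t\le T$, so (1) gives (2). ∎

### Proof of Corollary 3

*Sketch.* Compare each residual quantity with its estimate.

The triangle inequality, $V_t\succeq V_s$ for $s<t$, and (4) give

$$
\rho_t\le\widehat\rho_t+\nu\sum_{s<t}\|z_s\|_{V_s^{-1}}\le\widehat\rho_t+\nu A_{t-1}.
$$

Thus $\beta_t\ge\beta_t^0+\rho_t$ for $t\le T$. Also $\mathsf{CRW}_T\le\widehat{\mathsf{CRW}}_T+2\nu T$. Substitute this and the upper bound on $\beta_t$ into (1). ∎

### Proof of Lemma 4

*Sketch.* As in [16], the overlap between the low eigenspace of $L$ and the high eigenspace of $\widehat L$ solves a linear equation with a small right-hand side.

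Complete $\widehat E_k$ to an orthonormal eigenbasis $[\widehat E_k\;F]$ of $\widehat L$. Write $\widehat LF=F\widehat\Lambda$ and $LE_k=E_k\Lambda$, with $\widehat\Lambda$ and $\Lambda$ diagonal. Then $X=F^\top E_k$ satisfies

$$
\widehat\Lambda X=X\Lambda+F^\top(\widehat L-L)E_k .
$$

By Weyl's inequality, corresponding ordered eigenvalues of $L$ and $\widehat L$ differ by at most $\varepsilon_L$. The diagonal entries of $\widehat\Lambda$ are therefore at least $\lambda_{k+1}-\varepsilon_L>0$. Since $\|\Lambda\|_2=\lambda_k$,

$$
(\lambda_{k+1}-\varepsilon_L)\|X\|_2\le\lambda_k\|X\|_2+\varepsilon_L .
$$

Hence $\|X\|_2\le\varepsilon_L/(\Delta_k-\varepsilon_L)\le4\varepsilon_L/\Delta_k$. Splitting $\theta^\star$ into $E_kE_k^\top\theta^\star$ and the remainder gives

$$
\|r_{\perp,k}\|_2=\|F^\top\theta^\star\|_2\le\|X\|_2S_k+\zeta_k,
$$

which proves the lemma. ∎

## Appendix B: Limitations

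The contribution is a simpler proof, and the regret rate is unchanged. Estimates (3) and (4) are known, and Steps 1 and 3 follow standard arguments. The saving is that Step 2 reuses the inequality already needed for Step 1, while Lemma 1(b) bounds the integral directly. The integral $Z_t(0)$ does equal $(\lambda^k/\det V_t)^{1/2}$, but the proof never needs this identity. As in [1], the oracle radius depends on $\theta^\star$, and the bound is useful only when the residual quantities are small.
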